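\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Peak-Limited Over-the-Air Decentralized Learning on Unknown Time-Varying Regular Digraphs:\\ A Sharp SNR Threshold at $\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized federated learning among $N$ devices that communicate only by over-the-air computation, under a peak energy constraint per block. The network is a regular multigraph with a constant spectral gap. It may change in every iteration and is not revealed to the devices. Noise alone and topology changes alone each allow linear convergence with polylogarithmic overhead. We prove that together they cause a phase transition in the per-link block SNR $s$. If $s\ge\ln N$, an algorithm with shared randomness keeps the overhead polylogarithmic without any error-free link, both for averaging and for variance-reduced learning of smooth strongly convex losses. If $s\le\rho\ln N$ for a fixed $\rho<1$ and directed graphs are allowed, then every algorithm, with any coding and any block length, needs $N^{\Omega(1)}\ln(1/\eps)$ iterations in the worst case to average to accuracy $\eps\le N^{-2}$. For a fixed block length and $1\le s\le\ln N$, we determine the minimax averaging time, also on undirected graphs: it is $1+Ne^{-s}\ln(1+(N\eps)^{-2})$ up to powers of $\ln N$. The lower bounds are proved for degree three and large even $N$.
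\end{abstract}

\section{Introduction}
Decentralized federated learning (FL) trains a common model without a server, by alternating local gradient steps with a consensus phase among neighbors. Over-the-air computation (AirComp) suits this phase, because the wireless channel itself adds the neighbors' signals. Shi, Zhou and Shi \cite{shi} combined AirComp with gradient tracking and variance reduction. They identified the central difficulty as a coupled one: consensus must withstand both channel noise and changes of topology. Their error bound contains a noise term that does not vanish, their gradient trackers use error-free links, and variance reduction over noisy links is left open.

Each difficulty is well understood in isolation. On noiseless time-varying graphs, linear convergence is attainable with \cite{metelev} and without \cite{kovalev} variance reduction. On a fixed noisy graph, coding simulates noiseless communication at small cost \cite{rs}, and converse bounds are available \cite{xu}. When both effects are present, stochastic approximation gives errors that decay polynomially in time \cite{kar,michelusi}. These are analyses of particular algorithms. They do not tell whether a better use of the channel would restore a fast linear rate.

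In this paper, we answer this question for peak-limited devices that are not told who their neighbors are. Let $s$ be the SNR of one link over one block. On regular graphs with a constant spectral gap, we obtain three results.
\begin{itemize}
\item For $s\le\rho\ln N$ with $\rho<1$, every algorithm is slowed down by a power of $N$ on some sequence of directed graphs, whatever the block length.
\item For $1\le s\le\ln N$, a slowdown of $Ne^{-s}$ times polylogarithmic factors is achievable, for averaging and for variance-reduced learning. Hence the threshold is $\ln N$, including the constant.
\item For a fixed block length, the factor $Ne^{-s}$ is optimal up to powers of $\ln N$, even on undirected graphs.
\end{itemize}
The quantity $Ne^{-s}$ is roughly the number of errors that uncoded antipodal signaling makes in the whole network in one iteration. With short blocks, no code avoids paying for them.

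The closest earlier result is due to Boczkowski et al.\ \cite{bocz}; see also \cite{clementi}. They show that spreading a bit takes $\Omega(N)$ rounds when agents observe random peers and any two messages are confused with probability bounded away from zero. Our bound at constant SNR is a Gaussian counterpart of theirs. The new points are the location of the threshold, its independence of the block length, and the matching dependence on SNR and accuracy.

Our converse builds on the idea that shuffling hides one user among others who imitate it by chance \cite{balle,clones}. Used directly, this idea needs the log-likelihood ratio between any two signals to be below $\ln N$, whereas for antipodal signals it is about $4s$. We reach the true threshold by lowering one device's amplitude in small steps and hiding each step with a soft-covering estimate \cite{hayashi}. Related estimates for shuffled samples appear in \cite{tang,han}. Our algorithm combines known ingredients: average-preserving quantized consensus with zooming \cite{frasca,carli}, linear codes for computing sums \cite{nazer}, and loopless Katyusha \cite{katyusha,loopless}.

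\subsubsection*{Notations}
We write $D$ for Kullback--Leibler divergence, $\TV$ for total variation and $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, identifying laws with densities. Recall that $h$ is a metric, $h^2$ is jointly convex, and $h^2\le\min\{2\TV,\chi^2\}$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

\section{System Model and Problem Formulation}
\subsection{System Model}
Device $i\in\{1,\dots,N\}$ holds a data set $\mathcal D_i$ of size at most $M$. The devices seek the minimizer $\bm\theta^\natural\in\R^d$ of
\begin{align*}
F(\bm\theta)=\frac1N\sum_{i=1}^Nf_i(\bm\theta),\qquad f_i=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}f_{i,\xi}.
\end{align*}
The basic instance is \emph{averaging}. Here $f_i(\bm\theta)=\frac12\|\bm\theta-\bm c_i\|^2$ with $\bm c_i\in[0,1]^d$, and $\bm\theta^\natural$ is the mean $\bar{\bm c}$.

\subsection{Variance-Reduced Updates}\label{sec:vr}
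Let $L$ and $\mu$ be the constants of Assumption~\ref{ass:loss} below, let $\kappa=L/\mu$, and let $G_0\ge F(\bm\theta^0)-F(\bm\theta^\natural)$ be known. Put
\begin{gather*}
\eta=\frac1{2\sqrt\kappa},\qquad \omega=\eta\max\Big\{1,\sqrt{\frac{\kappa}{NM}}\Big\},\\
B_k=4G_0(1-\eta/6)^k,\qquad q_k=\sqrt{\eta LB_k/d}.
\end{gather*}
All devices keep common vectors $\bm\theta,\bm\phi,\hat{\bm\theta}$, initially $\bm\theta^0$. At step $k\ge0$ they form $\bm\psi=\eta\bm\phi+\omega\hat{\bm\theta}+(1-\eta-\omega)\bm\theta$. Device $i$ averages
\begin{align*}
\nabla f_{i,\xi}(\bm\psi)-\nabla f_{i,\xi}(\hat{\bm\theta})+\nabla f_i(\hat{\bm\theta})
\end{align*}
over $\lceil1/(N\omega)\rceil$ independent uniform samples $\xi$. It then rounds each coordinate, randomly and without bias, to an adjacent point of $q_k\Z$. With $\bm g$ the network average of the rounded vectors, the update is
\begin{align}\label{eq:vr}
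\bm\phi^+=\frac{\bm\phi+\eta\bm\psi-\eta\bm g/\mu}{1+\eta},\quad
\bm\theta^+=\bm\psi+\eta(\bm\phi^+-\bm\phi).
\end{align}
A shared coin sets $\hat{\bm\theta}^+=\bm\theta$ with probability $\omega$, and $\hat{\bm\theta}^+=\hat{\bm\theta}$ otherwise. Only the computation of $\bm g$ requires communication.

\subsection{Communication Model}
In consensus iteration $t$, device $j$ chooses a block $\bm x_j^t\in\C^n$ with $\|\bm x_j^t\|^2\le P$. As in \cite{shi}, scheduling and channel inversion align the incoming links, here to a common gain $\gamma$. Device $i$ receives
\begin{align}\label{eq:channel}
\bm y_i^t=\gamma\sum_jA^t_{ij}\bm x_j^t+\bm z_i^t,\qquad \bm z_i^t\sim\mathcal{CN}(\bm 0,\sigma^2\bm I),
\end{align}
with independent noise. The block length $n$ is arbitrary; \cite{shi} takes $n=d$. The per-link block SNR is
\begin{align*}
s=\gamma^2P/\sigma^2 .
\end{align*}

\begin{definition}[Admissible topology]
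Fix $\Delta\ge1$ and $\beta<1$. A nonnegative integer matrix $\bm A$ is admissible if $\bm W=\bm A/\Delta$ is doubly stochastic and $\|\bm W-\frac1N\bm 1\bm 1^\top\|\le\beta$ in spectral norm. It is undirected if it is also symmetric.
\end{definition}

An \emph{algorithm} chooses each device's signals and output as arbitrary functions of its index, its data, its past receptions, and private and shared randomness. All the parameters above are known, but $\bm A^t$ and the underlying fading coefficients are not inputs to the algorithm. This covers every gossip-type method run over \eqref{eq:channel}, as well as codes and attempts to identify neighbors through the channel.

Our energy constraint holds for every block, whereas \cite{shi} states it in expectation. The difference matters: a device allowed to save energy could reach $s=\ln N$ in bursts.

\begin{definition}[Averaging time]
For $d=1$, let $T(\eps)$ be the least number of iterations in which some algorithm, for all inputs and all admissible sequences, brings all devices within $\eps$ of $\bar c$ with probability at least $3/4$. Let $T_{\rm und}(\eps)\le T(\eps)$ be the same quantity for undirected sequences.
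\end{definition}

\subsection{AirComp-Based Consensus Algorithm}
Algorithm~\ref{alg} averages scalars to accuracy $\eps\ge1/(3N)$. Each device sends a random sign and debits itself the amount that its neighbors will credit. Hence only decoding errors change the network sum. With $\eps=1/(3N)$ and binary inputs, rounding $N$ times the output \emph{counts} the ones. To obtain $\bm g$ in \eqref{eq:vr}, the devices reduce their integer coordinates modulo a power of two and count each bit position, as detailed in Appendix~\ref{app:vr}.

\begin{algorithm}[t]
\caption{AirComp consensus at device $i$}\label{alg}
$\alpha\gets\min\{1,N\eps^2e^s\}/\ln^4N$, \ $\tau\gets\lceil\frac{\ln N}{\alpha(1-\beta)}\rceil$\;
$o_i\gets1/2$, \ $v_i\gets c_i-1/2$, \ $R\gets1$\;
\For{each of $\lceil\log_2(1/\eps)\rceil$ stages}{
\For{each of $\tau$ iterations}{
Draw $b_i\in\{\pm1\}$ whose mean is $v_i$ clipped to $[-1,1]$\;
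Send $\sqrt P\,b_i$ in one slot and receive $y_i$\;
$r_i\gets$ point of $\Delta+2\Z$ nearest to $\mathrm{Re}\,y_i/(\gamma\sqrt P)$\;
$v_i\gets v_i+\alpha(r_i/\Delta-b_i)$\;}
Draw a shared $U$ uniformly from $[0,1/2)$\;
$p_i\gets$ point of $U+\Z/2$ nearest to $v_i$\;
$o_i\gets o_i+Rp_i$, \ $v_i\gets2(v_i-p_i)$, \ $R\gets R/2$\;}
Output $o_i$\;
\end{algorithm}

\section{Convergence Analysis}
All results use Assumption~\ref{ass:net}. Only the learning result uses Assumption~\ref{ass:loss}.

\begin{assumption}\label{ass:net}
The sequence $(\bm A^t)$ is admissible and fixed before the execution, and $1\le s\le\ln N$.
\end{assumption}
\begin{assumption}\label{ass:loss}
Each $f_{i,\xi}$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.
\end{assumption}

Devices can lower their power. Thus upper bounds at $s=\ln N$ apply to all larger $s$, and lower bounds at $s=1$ apply to all smaller $s$. Define
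\begin{align*}
\Gamma(\eps)=\ln\big(1+(N\eps)^{-2}\big).
\end{align*}
For $\eps\le N^{-2}$ it lies between $\ln(1/\eps)$ and $2\ln(1/\eps)$.

\begin{theorem}[Converse]\label{thm:lower}
Let $\Delta=3$, $\beta=0.98$ and $0<\eps\le1/10$, and let $N$ be even and sufficiently large.
\begin{enumerate}
\item[(i)] If $s\le\rho\ln N$ for a fixed $\rho<1$, then for every $n$,
\begin{align*}
T(\eps)\ge c\,S\,\Gamma(\eps),\qquad S=N^{(1-\rho)^2/150}.
\end{align*}
\item[(ii)] On undirected graphs, $T_{\rm und}(\eps)\ge c\,S\,\Gamma(\eps)$ with
\begin{align*}
S=\frac N{\ln N}\max\Big\{\frac{e^{-s}}{(9s)^{4n+1}},\ e^{-40s}\Big\}.
\end{align*}
\end{enumerate}
The required size of $N$ depends only on $\rho$ in (i) and is absolute in (ii).
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Achievability]\label{thm:upper}
For all $\Delta$, $\beta<1$, $n\ge1$, $0<\eps\le1/10$ and $N\ge N_0(\beta)$,
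\begin{align*}
T(\eps)\le C_\beta\big(1+Ne^{-s}\,\Gamma(\eps)\big)\ln^9N .
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Since at least one iteration is always needed, the two theorems give the following.

\begin{corollary}
Take the setting of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] Let $\eps\le N^{-2}$ and let $n$ be arbitrary. Then $T(\eps)/\ln(1/\eps)$ is $O(\ln^9N)$ if $s\ge\ln N$, and is $N^{\Omega(1)}$ if $s\le\rho\ln N$ for a fixed $\rho<1$.
\item[(b)] If either $n$ or $s$ is bounded, then $T(\eps)$ and $T_{\rm und}(\eps)$ both equal $1+Ne^{-s}\Gamma(\eps)$ up to factors $(\ln N)^{O(1)}$, uniformly in $\eps$.
\end{enumerate}
\end{corollary}

Part (b) describes two regimes, up to logarithms. For the first $Ne^{-s}$ iterations, the best error after $t$ iterations is $\sqrt{e^{-s}/(Nt)}$, so coding cannot improve on the $t^{-1/2}$ law. Afterwards convergence is linear, and each further bit of accuracy costs $Ne^{-s}$ iterations.

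The slowdown requires both impairments. Without noise, plain gossip takes $O(\ln(N/\eps)/(1-\beta))$ iterations on every admissible sequence. On an unknown but constant graph, repeating each block $\lceil\ln N\rceil$ times raises the SNR to at least $\ln N$. Theorem~\ref{thm:upper} then gives $O(\ln^{10}N\,\ln(1/\eps))$ iterations already at $s=1$.

\begin{theorem}[Learning]\label{thm:vr}
Let Assumptions~\ref{ass:net} and~\ref{ass:loss} hold, with $N\ge N_0(\beta)$, $0<\eps\le G_0/2$ and $0<\delta\le1/2$. With probability at least $1-\delta$, the updates \eqref{eq:vr} run over Algorithm~\ref{alg} give all devices the same model $\bm\theta$, with $F(\bm\theta)-F(\bm\theta^\natural)\le\eps$, after
\begin{align*}
\widetilde O\big(Ne^{-s}\,d\sqrt\kappa\,\ln(G_0/\eps)\big)
\end{align*}
consensus iterations. Here $\widetilde O$ hides $C_\beta$ and factors polylogarithmic in $N,d,\kappa,1/\delta$ and $\ln(G_0/\eps)$. In expectation, each device evaluates
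\begin{align*}
O\big((M+\sqrt\kappa+\sqrt{M\kappa/N})\ln(G_0/(\eps\delta))\big)
\end{align*}
sample gradients.

Conversely, take either case of Theorem~\ref{thm:lower} and $\eps\le1/(18N^2)$. Reaching optimality gap $\eps$ at all devices with probability $3/4$, on all $d$-dimensional averaging instances, requires $c\,d\,S\,\Gamma(\sqrt{2\eps})$ iterations in the worst case.
\end{theorem}
\begin{proof}See Appendix~\ref{app:vr}.\end{proof}

\section{Conclusions}
For peak-limited AirComp on unknown time-varying regular digraphs, the coupling of noise and topology changes is an information-theoretic obstruction, and it disappears at a block SNR of $\ln N$. Above this value, variance-reduced learning needs no error-free link and has only polylogarithmic overhead in $N$. For long blocks, we have not determined the exact exponent below the threshold. For long blocks on undirected graphs, our bounds place the threshold only between $\frac1{40}\ln N$ and $\ln N$. It also remains open whether a polynomial slowdown persists when neighbor identities are given for free.

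\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We show that all the receptions in the network, taken together, reveal little about a typical device. Rescale \eqref{eq:channel} so that the gain is one, the noise is standard Gaussian on $\R^{2n}$, and the signals satisfy $\|x_j\|\le a:=\sqrt{2s}$. Write $K_j=\mathcal N(x_j,\bm I)$.

\subsection{The Random Topology}
We use Friedman's theorem \cite[Theorems 1.1 and 1.3]{friedman}. Consider the graph formed by three independent uniform perfect matchings ($k=3$), or by two independent uniform permutations and their inverses ($k=4$). For fixed $\eps_0>0$, with probability $1-O(1/N)$ all its adjacency eigenvalues on $\bm 1^\perp$ have modulus at most $2\sqrt{k-1}+\eps_0$.

In each iteration, independently, draw $\bm A=\bm\Pi_1+\bm\Pi_2+\bm\Pi_3$ with three independent \emph{layers}. In case (ii) the layers are uniform perfect matchings, and $\bm A$ is admissible with probability $1-O(1/N)$.

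In case (i) the layers are uniform permutations. Then $\bm A^\top\bm A$ is a sum of nine permutation matrices. Four of them, namely $\bm\Pi_1^\top\bm\Pi_2$, $\bm\Pi_1^\top\bm\Pi_3$ and their transposes, form Friedman's graph with $k=4$. Hence the norm of $\bm A^\top\bm A$ on $\bm 1^\perp$ is at most $5+3.5<(3\beta)^2$ with probability $1-O(1/N)$.

In both cases we replace an inadmissible draw by a fixed admissible matrix of the same kind.

Let $P_x$ be the joint law of all receptions in one iteration, given the signals $x=(x_j)$. Let $\Pi_x$ be the corresponding law for a single layer, $y_i=x_{\pi(i)}+z_i$. Write $x^{u\to v}$ for $x$ with $x_u$ replaced by the vector $v$.

\subsection{One Permutation: Silencing a Device Gradually}
\begin{lemma}\label{lem:ladder}
Let $\pi$ be a uniform permutation, $s\le\rho\ln N$ and $N\ge N_0(\rho)$. For every $x$, in every dimension,
\begin{align*}
\frac1N\sum_u\TV(\Pi_x,\Pi_{x^{u\to0}})\le C_\rho N^{-(1-\rho)^2/144}.
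\end{align*}
\end{lemma}
\begin{proof}
Under $\Pi_x$, each device $j$ emits an independent sample from $K_j$, and the list is shuffled. Put $\zeta=(1-\rho)/6$ and let $u$ be uniform. We lower the amplitude factor of $u$ from $1$ to $0$ in $\lceil1/\zeta\rceil$ equal steps. Consider one step, from $\lambda_0$ to $\lambda_1\ge\lambda_0-\zeta$.

\emph{Step 1: the noise imitates attenuation.} Set
\begin{align*}
\Lambda=(1-\lambda_1)^2s+\zeta\ln N,\qquad p=e^{-\Lambda}/2 .
\end{align*}
Let $b\in\{0,1\}$. Under $\mathcal N(\lambda_bx_j,\bm I)$, the log-likelihood ratio of this law to $K_j$ is Gaussian, with mean at most $(1-\lambda_1)^2s$ and variance at most $2\ln N$. It exceeds $\Lambda$ with probability at most $N^{-\zeta^2/4}\le1/2$. Let $\nu_j^b$ be $\mathcal N(\lambda_bx_j,\bm I)$ conditioned on not exceeding $\Lambda$. Then
\begin{align*}
\nu_j^b\le2\,\mathcal N(\lambda_bx_j,\bm I),\qquad \tfrac p2(\nu_j^0+\nu_j^1)\le K_j .
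\end{align*}
So we can sample $K_j$ exactly as follows. With probability $p$, mark $j$, toss a fair coin $b_j$ and sample $\nu_j^{b_j}$. Otherwise sample the residual law. Do this for all $j\ne u$.

At a total cost of $2N^{-\zeta^2/4}$ in $\TV$, replace the two laws of $u$ by $\nu_u^0$ and $\nu_u^1$, and let a fair coin $b_u$ choose between them. Let $\mathcal R$ consist of $u$ and the marked devices, and put $k=|\mathcal R|$. Given $\mathcal R$, the device $u$ is uniform in $\mathcal R$. Also $k-1$ is binomial with parameters $N-1$ and $p$, so $\E[1/k]\le1/(Np)$.

Fix $\mathcal R$, and let $Y=(Y_1,\dots,Y_k)$ be its shuffled samples. The full list can be generated from $Y$ without the coins. By convexity and data processing, it suffices to bound the distance $\delta_u$ in $\TV$ between the laws of $Y$ given $b_u=0$ and given $b_u=1$. Pinsker's inequality and the independence of the coins give
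\begin{align}\label{eq:coins}
\frac1k\sum_{u\in\mathcal R}\delta_u^2\le\frac2k\sum_{u\in\mathcal R}I(b_u;Y)\le\frac2kI(\bm b;Y).
\end{align}

\emph{Step 2: soft covering.} Let $\bar\nu$ be the average of the $2k$ laws $\nu_j^b$ with $j\in\mathcal R$. We have $I(\bm b;Y)\le\E D(P_{Y|\bm b}\|\bar\nu^{\otimes k})$. Expand by the chain rule, and condition each term also on the senders of the earlier samples. By convexity this can only increase it, so
\begin{align*}
I(\bm b;Y)\le\sum_{m=1}^k\E D\Big(\frac1m\sum_{j\in\mathcal R_m}\nu_j^{b_j}\,\Big\|\,\bar\nu\Big),
\end{align*}
where $\mathcal R_m$ is a uniform $m$-subset of $\mathcal R$.

Write the $m$-th term as an expected logarithm at $y\sim\nu_J^{b_J}$, with $J$ uniform in $\mathcal R_m$. Given $(J,b_J,y)$ and $m\ge2$, the other $m-1$ densities have expected sum at most $\frac{(m-1)k}{k-1}\bar\nu(y)\le m\bar\nu(y)$. Put $\ell=\nu_J^{b_J}(y)/\bar\nu(y)$. By Jensen's inequality, the $m$-th term is at most
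\begin{align*}
\E\ln(1+\ell/m)\le\zeta^{-1}m^{-\zeta}\,\E\ell^\zeta .
\end{align*}
Let $\varphi$ be the standard Gaussian density and $q=\zeta/(1-\zeta)$. Since $y\sim\bar\nu$, we have $\E[\varphi(y)/\bar\nu(y)]\le1$. H\"older's inequality therefore gives
\begin{align*}
\E\ell^\zeta&\le\Big(\E\big[(\nu_J^{b_J}(y)/\varphi(y))^q\big]\Big)^{1-\zeta}\\
&\le\big(2^{1+q}e^{q(1+q)\lambda_0^2s}\big)^{1-\zeta}=2e^{q\lambda_0^2s}.
\end{align*}
Sum over $m$ and use $\E k^{-\zeta}\le(Np)^{-\zeta}$. The expectation of \eqref{eq:coins} over $\mathcal R$ is then at most
\begin{align}\label{eq:cover}
C_\rho\Big(\frac1N\exp\Big[\frac{\lambda_0^2s}{1-\zeta}+(1-\lambda_1)^2s+\zeta\ln N\Big]\Big)^{\zeta}.
\end{align}

\emph{Step 3: the two costs add up to at most about $s$.} Since $\lambda_0^2+(1-\lambda_0)^2\le1$,
\begin{align*}
\frac{\lambda_0^2}{1-\zeta}+(1-\lambda_1)^2\le\lambda_0^2+(1-\lambda_0)^2+4\zeta\le1+4\zeta .
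\end{align*}
The square bracket in \eqref{eq:cover} is thus at most $(\rho+5\zeta)\ln N=(1-\zeta)\ln N$, and \eqref{eq:cover} is at most $C_\rho N^{-\zeta^2}$. On average over $u$, one step costs at most $2N^{-\zeta^2/4}+C_\rho N^{-\zeta^2/2}$ in $\TV$. Summing over the steps proves the lemma.
\end{proof}

\subsection{One Matching: Switching Partners}
Now let $\pi$ be a uniform perfect matching. Fix $u$, and let $\Pi^\nu$ be the law of the receptions when the partner of $u$ receives a sample from $\nu$ instead of $K_u$.

\begin{lemma}\label{lem:switch}
Partition the devices into $m_0$ classes, such that signals in one class are within distance $r$ of each other. Let $\mathcal C$ be a class. Suppose that $\int\nu^2/K_j\le X$ and $\int\nu'^2/K_j\le X$ for all $j\in\mathcal C$. Then
\begin{align*}
h^2(\Pi^\nu,\Pi^{\nu'})\le16\,m_0Xe^{4r^2}/|\mathcal C| .
\end{align*}
\end{lemma}
\begin{proof}
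Generate $\pi$ by choosing a uniform half $\mathcal L\ni u$ of the devices and a uniform bijection from $\mathcal L$ to the other half. Let $v=\pi(u)$. Let $\mathcal J$ be the set of $j\in\mathcal C\cap\mathcal L$, $j\ne u$, whose partner is in the class of $v$. If $\mathcal J\ne\emptyset$, exchange the partners of $u$ and of a uniform $J\in\mathcal J$. This move preserves $\mathcal J$ and is symmetric, so it preserves the law of the matching. By convexity we may fix $\mathcal L$ and $\pi$, and keep only $J$ random.

Call the resulting law $P$. Given $J=j$, we have
\begin{align*}
y_u\sim K_{\pi(j)},\quad y_j\sim K_v,\quad y_v\sim K_j,\quad y_{\pi(j)}\sim\nu,
\end{align*}
and the other receptions follow $\pi$. Define $Q$ in the same way, except that $y_{\pi(j)}\sim K_j$. Under $Q$, the receptions $(y_{\pi(j)})_{j\in\mathcal J}$ are independent of each other, of $J$, and of the remaining receptions $y'$.

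Let $p_j$ be the density of $y'$ given $J=j$, and let $w_j=p_j/\sum_{j'}p_{j'}$ be the posterior of $J$. Then
\begin{align*}
\frac PQ=\sum_{j\in\mathcal J}w_j(y')\frac{\nu(y_{\pi(j)})}{K_j(y_{\pi(j)})}.
\end{align*}
Taking the variance given $y'$ yields $\chi^2(P\|Q)\le X\,\E\sum_jw_j^2=X\,\E w_J$.

The arithmetic--harmonic mean inequality gives $w_J\le|\mathcal J|^{-2}\sum_jp_J/p_j$. The Gaussian laws $p_j$ and $p_{j'}$ have means that differ only at the receivers $u,v,j,j'$, by at most $r$ at each. Hence $\int p_{j'}^2/p_j\le e^{4r^2}$, and $\E w_J\le e^{4r^2}/|\mathcal J|$.

The same $Q$ serves for $\nu'$. So the conditional value of $h^2$ is at most $8Xe^{4r^2}/(1+|\mathcal J|)$. This also holds for empty $\mathcal J$, because $X\ge1$.

Finally, let $\mathcal C^+=\mathcal C\cup\{u\}$ and $m=|\mathcal C^+\cap\mathcal L|$. Group these $m$ devices by the class of their partners. The group of $u$ has size $1+|\mathcal J|$, and there are at most $m_0$ groups. By exchangeability, $\E[(1+|\mathcal J|)^{-1}\mid\mathcal L]\le m_0/m$. For an unconditioned uniform half, $\sum_{i\in\mathcal C^+\cap\mathcal L}1/m\le1$. By symmetry this gives $\E[1/m\mid u\in\mathcal L]\le2/|\mathcal C^+|$, which completes the proof.
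\end{proof}

\begin{lemma}\label{lem:match}
For a uniform perfect matching and uniform distinct devices $u,w$,
\begin{align*}
\E_{u,w}h^2(\Pi_x,\Pi_{x^{u\to x_w}})\le\frac CN\min\{e^{40s},(9s)^{4n+1}e^s\}.
\end{align*}
\end{lemma}
\begin{proof}
The two laws are $\Pi^{K_u}$ and $\Pi^{K_w}$. The first bound is Lemma~\ref{lem:switch} with one class, $r=2a$ and $X=e^{4a^2}$.

For the second, take $r=1/a$. An $r/2$-net of the ball of radius $a$ gives $m_0\le(1+4a^2)^{2n}\le(9s)^{2n}$ classes. Let $\nu=\min\{K_u,K_w\}/Z$, with $Z$ the normalizing constant. Since $\|x_u-x_w\|\le2a$,
\begin{align*}
Z\ge2\Pr\{\mathcal N(0,1)>a\}\ge ce^{-s}/a .
\end{align*}
Let $j$ be in the class $\mathcal C(u)$ of $u$, and put $q=a^2\ge2$. Using $\nu\le K_u/Z$ twice,
\begin{align*}
\int\frac{\nu^2}{K_j}&\le\frac1Z\Big(\E_\nu(K_u/K_j)^q\Big)^{1/q}\\
&\le Z^{-1-1/q}e^{(q+1)r^2/2}\le Cae^s .
\end{align*}
Also $\int K_u^2/K_j\le e^{r^2}$. The same bounds hold with $w$ in place of $u$. Apply Lemma~\ref{lem:switch} to $(K_u,\nu)$ with the class $\mathcal C(u)$, and to $(\nu,K_w)$ with the class $\mathcal C(w)$. This gives
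\begin{align*}
h^2(\Pi^{K_u},\Pi^{K_w})\le Cm_0ae^s\Big(\frac1{|\mathcal C(u)|}+\frac1{|\mathcal C(w)|}\Big).
\end{align*}
Each of the two reciprocals has mean at most $m_0/N$, and $a\le9s$.
\end{proof}

\subsection{From One Layer to a Whole Execution}
Define a reference law that does not depend on $x_u$:
\begin{align*}
Q_{x,u}=\begin{cases}P_{x^{u\to0}}&\text{in case (i)},\\ \frac1{N-1}\sum_{w\ne u}P_{x^{u\to x_w}}&\text{in case (ii)}.\end{cases}
\end{align*}
We claim that, for every $x$,
\begin{align}\label{eq:one}
\frac1N\sum_uD(P_x\|Q_{x,u})\le\frac CS .
\end{align}

Change the signal of $u$ in one layer at a time. Given the other two layers, their contribution is a fixed shift. Replacing inadmissible draws changes each law by $O(1/N)$ in $\TV$. Convexity and the triangle inequality therefore give
\begin{align}\label{eq:layers}
h^2(P_x,P_{x^{u\to v}})\le C\,h^2(\Pi_x,\Pi_{x^{u\to v}})+C/N .
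\end{align}

Given $\bm A$ (and $w$), changing $x_u$ shifts the mean of the receptions by at most $6a$ in norm. By joint convexity, $\int P_x^2/Q_{x,u}\le e^{36a^2}\le N^{72}$. For $t_0\ge3$, the function $t\ln t-t+1$ is at most $C(\ln t_0)(\sqrt t-1)^2$ for $t\le t_0$, and at most $t^2(\ln t_0)/t_0$ for $t>t_0$. Taking $t_0=N^{73}$ gives
\begin{align*}
D(P_x\|Q_{x,u})\le C\big(h^2(P_x,Q_{x,u})+1/N\big)\ln N .
\end{align*}
Combined with \eqref{eq:layers} and Lemma~\ref{lem:ladder} or Lemma~\ref{lem:match}, this proves \eqref{eq:one}.

Now take any algorithm with $T$ iterations. Let $\mathcal Y$ comprise all its random seeds and all receptions, and let $\mathbb P_{\bm c}$ be the law of $\mathcal Y$ on inputs $\bm c=(\bm c_i)$. Define $\mathbb Q_{\bm c,u}$ by using $Q_{x,u}$ in place of $P_x$ in every iteration. Given the past of $\mathcal Y$, the input $\bm c_u$ affects only $x_u$. Hence $\mathbb Q_{\bm c,u}$ does not depend on $\bm c_u$. The chain rule and \eqref{eq:one} give, for every $\bm c$,
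\begin{align}\label{eq:all}
\frac1N\sum_uD(\mathbb P_{\bm c}\|\mathbb Q_{\bm c,u})\le\frac{CT}S .
\end{align}
An algorithm that succeeds with probability $3/4$ on every sequence also does so on our random sequence.

\emph{High accuracy: $\eps\le1/(3N)$.} Here we allow any $d$ and measure the error in $\ell_\infty$. Draw all input coordinates independently and uniformly from the $G=1+\lfloor1/(3N\eps)\rfloor\ge2$ multiples of $3N\eps$ in $[0,1]$. An $\eps$-accurate output of a device other than $u$, together with the other inputs $\bm c_{-u}$, determines $\bm c_u$. That output is a function of $\mathcal Y$ and $\bm c_{-u}$. Fano's inequality thus gives
\begin{align*}
\tfrac16d\ln G\le I(\bm c_u;\mathcal Y\mid\bm c_{-u})\le\E D(\mathbb P_{\bm c}\|\mathbb Q_{\bm c,u}).
\end{align*}
Since $\Gamma(\eps)\le6\ln G$, averaging over $u$ and using \eqref{eq:all} yields
\begin{align}\label{eq:vector}
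T\ge c\,d\,S\,\Gamma(\eps).
\end{align}

\emph{Low accuracy: $1/(3N)<\eps\le1/10$ and $d=1$.} Give input $1$ to a uniform $k$-subset of $\{2,\dots,N\}$, and input $0$ to all other devices. Let $O_k$ be the law of the output of device $1$. Couple the inputs for $k$ and $k+1$ by changing the input of a uniform zero $u\ne1$. Seen from the second input vector, $u$ is a uniform one.

For $N/4\le k\le N/2$, the device $u$ is thus uniform over at least $N/5$ devices, given either vector. The two vectors have the same reference law $\mathbb Q_{\bm c,u}$. So \eqref{eq:all} and Pinsker's inequality give $\TV(O_k,O_{k+1})\le C\sqrt{T/S}$.

Take $k=\lceil N/4\rceil$ and $m=\lfloor2N\eps\rfloor+1\le5N\eps$, so that $k+m\le N/2$ for large $N$. The means for $k$ and $k+m$ differ by more than $2\eps$. Therefore
\begin{align*}
\tfrac12\le\TV(O_k,O_{k+m})\le CN\eps\sqrt{T/S},
\end{align*}
and $T\ge cS(N\eps)^{-2}\ge cS\,\Gamma(\eps)$. \hfill$\square$

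\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this appendix, constants may depend on $\beta$. First let $\eps\ge1/(3N)$ and run Algorithm~\ref{alg}. It has $O(\ln N)$ stages, and $\tau$ is at most polynomial in $N$.

\emph{Conservation.} Since $\sum_jA_{ij}b_j\in\Delta+2\Z$, we have $r_i=\sum_jA_{ij}b_j+e_i$. Here $e_i$ is the even integer nearest to an independent $\mathcal N(0,1/(2s))$ variable. As $s\ge1$, it is symmetric, it is sub-Gaussian with an absolute constant, and $\E e_i^2\le Ce^{-s}$.

The rescaling step preserves $o_i+Rv_i$. The columns of $\bm A$ sum to $\Delta$, so an iteration changes the network mean of $o_i+Rv_i$ by exactly $R\alpha\sum_ie_i/(N\Delta)$. This mean starts at $\bar c$. Its total drift is centered, with variance at most
\begin{align*}
C\alpha^2\tau e^{-s}/N\le C\eps^2/\ln^3N .
\end{align*}
So the drift is at most $\eps/2$ with probability $1-o(1)$.

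\emph{Agreement.} Every stage starts with $\|\bm v\|_\infty\le1/2$. As long as no clipping occurs,
\begin{align}\label{eq:lin}
\bm v^{t+1}=\bm H^t\bm v^t+\alpha\bm\xi^t,\qquad\bm H^t=(1-\alpha)\bm I+\alpha\bm W^t,
\end{align}
where $\bm\xi^t=(\bm W^t-\bm I)(\bm b^t-\E_t\bm b^t)+\bm e^t/\Delta$ and $\E_t$ conditions on the past. Given the past, $\langle\bm m,\bm\xi^t\rangle$ is centered and sub-Gaussian with variance proxy $C\|\bm m\|^2$, for any fixed $\bm m$.

A product of $j$ of the deterministic matrices $\bm H^t$ has rows of squared norm at most $1/N+(1-\alpha(1-\beta))^{2j}$. Solve \eqref{eq:lin} over the whole stage with the actual $\bm\xi^t$. Each coordinate of the noise part of the solution has variance proxy at most
\begin{align*}
C\alpha^2\Big(\frac\tau N+\frac1{\alpha(1-\beta)}\Big)\le C\alpha .
\end{align*}
With probability at least $1-1/N$, the noise part is thus at most $C\sqrt{\alpha\ln N}=O(\ln^{-3/2}N)$ at all devices and times. The noiseless part stays in $[-1/2,1/2]^N$, so by induction no clipping occurs.

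At the end of the stage, the noiseless part is within $\sqrt N e^{-\alpha(1-\beta)\tau}\le N^{-1/2}$ of its mean. Hence all $v_i$ lie in an interval of length $O(\ln^{-3/2}N)$. The independent shift $U$ then makes all $p_i$ equal, except with probability $O(\ln^{-3/2}N)$.

By a union bound over the stages, all outputs $o_i$ coincide with probability $1-o(1)$. At the end $|Rv_i|\le\eps/2$. So for large $N$, all outputs are within $\eps$ of $\bar c$ with probability at least $9/10$. The number of iterations is
\begin{align*}
O\big((1+Ne^{-s}(N\eps)^{-2})\ln^6N\big),
\end{align*}
and $(N\eps)^{-2}\le C\Gamma(\eps)$ in this range.

\emph{Counting.} Take $\eps=1/(3N)$, and let each device take a majority over independent runs. With probability at least $1-\delta$, all devices then learn the number of ones among $N$ bits in
\begin{align}\label{eq:count}
O\big(Ne^{-s}\ln^6N\,\ln(2/\delta)\big)
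\end{align}
iterations.

\emph{High accuracy.} Let $\eps<1/(3N)$ and $k=\lceil\log_2(1/\eps)\rceil$, and take a prime $p\in(N,2N]$. By the Gilbert--Varshamov bound, there is a linear code over $\mathbb F_p$ of dimension $k$, length $4k$ and distance greater than $k$. Each device encodes the first $k$ binary digits of its input.

For each code position, the devices compute the sum of their symbols by counting its $O(\ln N)$ bit positions, each with $\delta=1/N$. By Markov's inequality, with probability at least $3/4$ there are fewer than $k/2$ code positions at which any device errs. By linearity, each device then decodes the $k$ digit sums modulo $p$. Since $p>N$, these are the true sums, and they give $\bar c$ within $\eps$.

The cost is $O(Ne^{-s}\ln^8N\,\ln(1/\eps))$, and $\ln(1/\eps)\le C\Gamma(\eps)\ln N$ in this range. \hfill$\square$

\section{Proof of Theorem~\ref{thm:vr}}\label{app:vr}
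The converse follows from \eqref{eq:vector}, since an optimality gap of $\eps$ implies an $\ell_\infty$ error of at most $\sqrt{2\eps}$.

For the upper bound, first suppose that $\bm g$ is always computed correctly. The argument follows \cite{katyusha,loopless}, with an added rounding term. Note that $\eta\le\omega\le1/2$. Define
\begin{gather*}
Y=F(\bm\theta)-F(\bm\theta^\natural),\qquad V=F(\hat{\bm\theta})-F(\bm\theta^\natural),\\
Z=\tfrac\mu2\|\bm\phi-\bm\theta^\natural\|^2,\qquad \bm e=\bm g-\nabla F(\bm\psi),\\
\mathcal B=F(\hat{\bm\theta})-F(\bm\psi)-\langle\nabla F(\bm\psi),\hat{\bm\theta}-\bm\psi\rangle .
\end{gather*}
Given the past, $\E\bm e=\bm 0$. Independence and cocoercivity give $\E\|\bm e\|^2\le2L\omega\mathcal B+dq_k^2/4$. By smoothness, Young's inequality and $3L\eta^2\le\mu$,
\begin{align*}
F(\bm\theta^+)\le{}&F(\bm\psi)+\eta\langle\bm g,\bm\phi^+-\bm\phi\rangle\\
&+\tfrac\mu2\|\bm\phi^+-\bm\phi\|^2+\|\bm e\|^2/(4L).
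\end{align*}
The point $\bm\phi^+$ minimizes $\eta\langle\bm g,\cdot\rangle+\frac{\eta\mu}2\|\cdot-\bm\psi\|^2+\frac\mu2\|\cdot-\bm\phi\|^2$. Comparing it with $\bm\theta^\natural$ bounds the two middle terms by
\begin{align*}
\eta\langle\bm g,\bm\theta^\natural-\bm\phi\rangle+\tfrac{\eta\mu}2\|\bm\theta^\natural-\bm\psi\|^2+Z-(1+\eta)Z^+ .
\end{align*}
Take expectations and substitute
\begin{align*}
\eta(\bm\theta^\natural-\bm\phi)={}&\eta(\bm\theta^\natural-\bm\psi)+\omega(\hat{\bm\theta}-\bm\psi)\\&+(1-\eta-\omega)(\bm\theta-\bm\psi).
\end{align*}
Use strong convexity for the first term, the definition of $\mathcal B\ge0$ for the second, and convexity for the third. This gives
\begin{align*}
\E[Y^++(1+\eta)Z^+]\le(1-\eta-\omega)Y+\omega V+Z+\tfrac{\eta B_k}{16}.
\end{align*}
Also $\E V^+=\omega Y+(1-\omega)V$. Hence $\Psi=Y+(1+\eta)Z+(1+\frac\eta{2\omega})V$ satisfies
\begin{align*}
\E\Psi^+\le(1-\eta/3)\Psi+\eta B_k/16 .
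\end{align*}
Since $\Psi_0\le4G_0$, induction gives $\E\Psi_k\le B_k$.

Run $K=\lceil\frac6\eta\ln\frac{12G_0}{\eps\delta}\rceil$ steps. By Markov's inequality, with probability at least $1-2\delta/3$ the final gap is at most $\eps$ and $\Psi_k\le3KB_k/\delta$ for all $k<K$.

The points $\bm\theta,\bm\phi,\hat{\bm\theta},\bm\psi$ are all within $\sqrt{2\Psi_k/\mu}$ of $\bm\theta^\natural$. So the network average of the unrounded estimators has norm at most $3L\sqrt{2\Psi_k/\mu}$. On the event above, each coordinate of the integer sum $N\bm g/q_k$ therefore has modulus at most
\begin{align*}
N\big(1+3\sqrt{6K\kappa d/(\eta\delta)}\big).
\end{align*}
It is thus determined by its residue modulo $2^b$, for a known $b=O(\ln(Nd\kappa K/\delta))$. The devices obtain this residue by counting the $b$ bit positions of their own residues.

Use \eqref{eq:count} with failure probability $\delta/(3Kdb)$ for each of the $Kdb$ counts. With probability at least $1-\delta$, the execution then coincides with the ideal one and succeeds. Multiplying \eqref{eq:count} by $Kdb$ gives the stated number of iterations.

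The expected number of sample gradients per device is at most $M+K(2\lceil1/(N\omega)\rceil+\omega M)$. By the choice of $\omega$, we have $\omega M/\eta\le M+\sqrt{M\kappa/N}$ and $1/(N\omega\eta)\le4\sqrt{M\kappa/N}$. This gives the stated bound. \hfill$\square$

\end{document}
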